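# An Unconditional Separation Between Convolutional and Fully-Connected Networks Trained with Exact Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for training wide, deep networks usually either add artificial error to the gradients or assume a cryptographic conjecture. Some restriction is necessary, because exact minibatch gradients can simulate any learning algorithm. We show that ordinary dropout is enough. For leaky-ReLU networks of any constant depth and polynomial width, the exact gradient of a polynomially large batch obeys statistical-query lower bounds, at every value of the weights and hence for every optimizer. This gives an unconditional separation between convolutional and fully-connected networks. For Adam as well as SGD, the separation is exponential and extends to locally-connected networks. We also locate the batch size at which it begins. With $L$ hidden layers of width $q$ and dropout rate $p$, the threshold is $(q/p)^L$, up to a factor nearly linear in the input dimension.

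## 1 Introduction

Malach & Shalev-Shwartz (2021) proposed a computational explanation for the advantage of convolutional networks (CNNs) over fully-connected networks (FCNs). They proved that a CNN efficiently learns any function of $\log n$ consecutive input bits. For a depth-two FCN and a parity of such bits, they proved that the population gradient is tiny at initialization. This leaves a basic question open:

> *Does an FCN still fail when it is trained for a long time, by a good optimizer, on the gradients that backpropagation actually computes?*

A small initial gradient does not settle this. Minibatch gradients are not tiny, large steps leave the initial region, and adaptive methods rescale small gradients.

One may instead appeal to the statistical-query (SQ) model, but the usual reductions first clip the gradients and then perturb or round them. This changes the power of the algorithm: with exact gradients, a suitably designed network simulates any learner, at any polynomial batch size (Abbe et al., 2021). A third option is to assume that some cryptographic problem is hard.

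We take a different route. An exact gradient escapes the SQ model when some linear measurement of it is dominated by a single example. We show that **dropout** (Srivastava et al., 2014) prevents this, uniformly over all weights. The sampling noise of the batch then contains a Gaussian component that hides each example.

The resulting lower bound allows the optimizer unlimited memory, computation and precision. It places no restriction on step sizes or weight norms. Together with the symmetries of standard training, it gives the following separations, where LCN stands for a locally-connected network.

| Target | CNN with SGD | Competing training procedure | Examples it needs |
|---|---|---|---|
| Parity of $\log n$ adjacent bits | polynomial | FCN, any permutation-equivariant optimizer | $n^{\Omega(\log n)}$ |
| A function of two adjacent Gaussian pixels | polynomial | FCN, any rotation-equivariant optimizer | $2^{\Omega(n)}$ |
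| Counting modulo 4 | polynomial | FCN or LCN, any sign-equivariant optimizer | $2^{\Omega(n)}$ |

SGD belongs to all three rows, and Adam to the first and last. The last row answers, in our setting, the question about weight sharing left open by Malach & Shalev-Shwartz.

Two further results explain these bounds. When labels are noisy, the entire training run can be simulated by statistical queries (Section 5). Below the critical batch size, an equivariant optimizer reads individual examples from the gradients and learns parities in $O(n)$ steps (Section 6).

Our lower bounds assume fresh large batches, a positive dropout rate (inverse polynomial suffices), homogeneous networks, and inputs whose overall brightness varies continuously. They do not cover small-batch SGD or training without dropout. Section 6 shows that a theorem about all equivariant optimizers cannot cover either case.

### 1.1 Related Work

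Polynomial gaps between architectures are known in sample complexity (Li et al., 2021; Wang & Wu, 2023; Lahoti et al., 2024) and for particular learning dynamics (Mori & Weber, 2026; Waber et al., 2026). Superpolynomial lower bounds are known for noisy gradient descent (Abbe & Sandon, 2020; Abbe & Boix-Adserà, 2022; Shoshani & Shamir, 2025) and for clipped, rounded gradients (Abbe et al., 2021). These build on the SQ theory of Kearns (1998) and Blum et al. (1994).

For unperturbed SGD, Abbe & Boix-Adserà (2022) prove hardness assuming that noisy parities are hard. Barzilai & Shamir (2026) prove unconditional bounds for small-step SGD. Their general theorem needs a narrow first layer and a bounded gradient condition number. Their results for wide networks use depth two and the correlation loss, under which neurons do not interact. Our bounds cover wide, deep networks with the hinge or logistic loss and arbitrary optimizers, in the complementary regime of large batches with dropout.

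Several of our tools are borrowed. The passage from a hard class to a single hard target by equivariance follows Ng (2004) and Abbe & Boix-Adserà (2022), who also use modular counting as a hard target. Hyland & Tople (2019) and Leemann et al. (2023) view sampling noise as a Gaussian privacy mechanism, and Cheu & Ullman (2021) use an example-by-example hybrid argument for private parity learning. Splitting off a smooth component is standard in limit theorems (Bally & Caramellino, 2016). So are the path expansion of a network (Choromanska et al., 2015) and the comparison of Gaussian mixtures by moments (Wu & Yang, 2020). Section 6 extends the idea of isolating an example by a rare event (Abbe et al., 2021; Boenisch et al., 2021; Fowl et al., 2022).

## 2 Definitions and Notations

Throughout, $n$ is sufficiently large. An input has the form $x=sz$, where $z\in\mathbb R^d$ and the **brightness** $s\in(0,2]$ is independent of $z$ and of the label $y\in\{\pm1\}$. We use two input models.

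* **Boolean model.** Here $d=n+1$ and $z=(1,z_1,\dots,z_n)$, with independent uniform signs $z_j$. The brightness is uniform on $[1,1+\gamma]$, where $0<\gamma\le1$. The coordinate $x_0$ supplies first-layer biases.
* **Gaussian model.** Here $d=n$ and $x\sim N(0,I)$, conditioned on $\|x\|\le2\sqrt n$. The conditioning removes probability at most $e^{-n/2}$. We put $z=\sqrt n\,x/\|x\|$ and $\gamma=n^{-1/2}$.

In both models,

$$\|z\|^2=d,\qquad \mathbb E\,zz^\top=I,\qquad s\text{ has density at least }\tfrac1{10\gamma}\text{ on }[1,1+\gamma].\tag{1}$$

In the Gaussian case the last property holds because the $\chi_n$ density at $\sqrt n+t$ tends to $e^{-t^2}/\sqrt\pi$, uniformly for $t\in[0,1]$.

The loss of a prediction $h$ is $\ell(yh)$, where $\ell(t)=\max\{1-t,0\}$ or $\ell(t)=\log(1+e^{-t})$. The error of $h$ is the probability that its sign differs from the label. The activation is $\sigma(t)=\max\{t,\alpha t\}$, with $0<\alpha\le1/2$ and $\sigma'(0)=\alpha$.

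**Definition 1.** A **dropout network** with $L$ hidden layers, width $q$ and rate $p\le1/2$ computes

$$a^{(0)}=x,\qquad a^{(l)}=m^{(l)}\odot\sigma\big(W^{(l)}a^{(l-1)}\big),\qquad h_\theta(x,m)=\langle u,a^{(L)}\rangle .$$

Here $\theta=(W^{(1)},\dots,W^{(L)},u)$. The mask entries are independent Bernoulli$(1-p)$ variables, redrawn for each example. We write $v=\alpha^2p(1-p)$.

**Definition 2.** An **optimizer** with $T$ steps and even batch size $B$ is any randomized algorithm of the following form. At each step it chooses $\theta$ as an arbitrary function of the past. It then receives the exact backpropagated gradient

$$\frac1B\sum_{b=1}^B\nabla_\theta\,\ell\big(y_b\,h_\theta(x_b,m_b)\big)$$

on $B$ fresh examples. It has no other access to the data, and at the end it outputs an arbitrary predictor.

Layered architectures with sparse, tied or fixed weights, including average pooling, are special cases. Their gradients are known linear functions of the gradient above.

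**Definition 3.** An optimizer is **equivariant** under a group of orthogonal maps if, for each $U$ in the group, replacing every input $x$ by $Ux$ changes the law of its output $h$ to that of $h\circ U^{-1}$.

With an i.i.d. symmetric first-layer initialization, SGD and Adam on an FCN are equivariant under permutations and sign changes of $x_1,\dots,x_n$. With a Gaussian initialization, SGD is also equivariant under rotations. Momentum and weight decay preserve these properties (Ng, 2004; Li et al., 2021).

**Definition 4.** A **CNN** with kernel size $k$ and $q$ filters computes

$$h(x)=\sum_j\big\langle u^{(j)},\,m^{(j)}\odot\sigma(Wx_{[j]})\big\rangle,\qquad x_{[j]}=(x_0,x_j,\dots,x_{j+k-1}),$$

where $x_0$ is omitted in the Gaussian model. A **pooled CNN** has kernel size one, $W\in\mathbb R^{2\times2}$ and $V\in\mathbb R^{q\times2}$, and computes

$$h(x)=\langle u,\,m\odot\sigma(V\xi)\rangle,\qquad \xi=\frac1n\sum_{j=1}^n m^{(j)}\odot\sigma(Wx_{[j]}).$$

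Following Malach & Shalev-Shwartz, a **$k$-pattern** is a sign-valued function of $k$ consecutive coordinates. Our three targets are:

* $f_{\rm par}(z)=z_1\cdots z_k$ with $k=\lfloor\log_2n\rfloor$, in the Boolean model.
* $f_{\rm wave}(z)=\operatorname{sign}\cos\big(2n\arg(z_1+iz_2)\big)$, in the Gaussian model.
* $f_{\rm cnt}(z)=1$ if the number of negative bits is $0$ or $1$ modulo $4$, and $-1$ otherwise, in the Boolean model.

## 3 CNNs Efficiently Learn Patterns and Counts

We first check that CNNs solve all three tasks in the training model just defined.

**Theorem 1.** *Fix $\alpha$. There is a polynomial $Q=Q(n,1/\epsilon)$ with the following property. Let $q\ge Q$, initialize the hidden weights independently from $N(0,1)$, and initialize the readout at zero. Train all layers by SGD, with any batch size, for $T=q$ steps of size $\eta=q^{-7/4}$. Then a uniformly chosen iterate has expected error at most $\epsilon$ in each of these cases:*

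*(a) a CNN with kernel size $k\le\log_2n$, on any Boolean $k$-pattern;*

*(b) a CNN with kernel size $2$, on $f_{\rm wave}$;*

*(c) a pooled CNN with $p\le1/Q$, on any sign-valued function of $\sum_jz_j$ in the Boolean model.*

The proof uses the random-feature scheme of Daniely (2017) and Malach & Shalev-Shwartz (2021). It rests on two lemmas, proved in the appendix. Let $\xi$ denote the window that determines the label in cases (a) and (b), and the pooled vector in case (c).

**Lemma 2.** *In each case there are $A=\operatorname{poly}(n,1/\epsilon)$ and a function $\psi$ with $\mathbb E_{w\sim N(0,I)}\psi(w)^4\le A^4$, such that $\|\xi\|\le A$ and the predictor*

$$F(\xi)=\mathbb E_w\big[\psi(w)\sigma(\langle w,\xi\rangle)\big]$$

*has expected loss at most $2\epsilon$. In case (c) this holds with probability at least $1-\epsilon$ over $W$, and $\psi$ depends on $W$.*

**Lemma 3.** *Write $h=\langle u,\phi(\vartheta;x,m)\rangle$, where $\vartheta$ collects the hidden weights, and let $\mathcal L(u,\vartheta)$ be the expected loss. Suppose that on $\|\vartheta-\vartheta_0\|\le1$ the norm of $\phi$, its Lipschitz constant and the norm of its backpropagated Jacobian are at most $K\sqrt q$. If $\|u^*\|\le K/\sqrt q$ and $q\ge K^8$, then the iterates of Theorem 1 satisfy*

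$$\frac1T\sum_{t<T}\mathbb E\,\mathcal L(u_t,\vartheta_t)\le\mathcal L(u^*,\vartheta_0)+2K^2q^{-1/4}.$$

**Proof of Theorem 1.** In case (c), first condition on a matrix $W$ for which Lemma 2 holds. Let $w_1,\dots,w_q$ be the initial weight vectors applied to $\xi$. Give their units the readout weights $u_i^*=\psi(w_i)/((1-p)q)$, and set the other readout weights to zero.

Then $\mathbb E\|u^*\|^2\le4A^2/q$. For fixed $\xi$, the output is an unbiased estimate of $F(\xi)$, with variance at most $4A^4/q$ by Cauchy–Schwarz. Since the loss is $1$-Lipschitz,

$$\mathbb E\,\mathcal L(u^*,\vartheta_0)\le2\epsilon+2A^2/\sqrt q .$$

Apply Markov's inequality to $\|u^*\|^2$ and to the squared Frobenius norms of the initial matrices. With probability $1-\epsilon$, the hypotheses of Lemma 3 hold with $K=\operatorname{poly}(n,1/\epsilon)$ independent of $q$. The error is at most the loss divided by $\log2$. So the expected error is $O(\epsilon)$ once $q$ exceeds a suitable polynomial, and we rescale $\epsilon$. ∎

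## 4 Learning with an FCN from Exact Gradients

Call a distribution $\mathcal F$ over sign-valued targets **$\rho$-spread**, where $0<\rho\le1$, if

$$\mathbb E_{f\sim\mathcal F}\big(\mathbb E_z[f(z)\varphi(z)]\big)^2\le\rho\,\mathbb E_z\varphi(z)^2\qquad\text{for all }\varphi.\tag{2}$$

By summing over entries and using Jensen's inequality, (2) extends to tensor-valued $\varphi$ that may also depend on $m$ and $s$. Norms of tensors are Euclidean throughout. Our main result is the following.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds in both input models. Let $\mathcal F$ be $\rho$-spread, let $p>0$, and suppose that*

$$B\ \ge\ C\,d\,(q/v)^L\,\gamma^{-2}\big(2+\log(1/\rho)\big)^{3/2}.\tag{3}$$

*Then every optimizer, trained on the noiseless labels of $f\sim\mathcal F$, has expected error at least*

$$\tfrac12-11\,TB\sqrt\rho .$$

The uniform distribution on $N$ functions with pairwise correlations at most $1/N$ in absolute value is $(2/N)$-spread, since their Gram matrix has operator norm at most $2$. So the theorem applies to every class of large SQ dimension. Before proving it, we derive the separation.

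**Corollary 5.** *Let $L$ be constant and let $q$, $1/v$ and $1/\gamma$ be polynomial in $n$. For every batch size above a suitable polynomial:*

1. *Every permutation-equivariant optimizer has expected error at least $\frac12-11TB\binom nk^{-1/2}$ on $f_{\rm par}$.*
2. *Every rotation-equivariant optimizer has expected error at least $\frac12-11TB\,2^{-n/2}$ on $f_{\rm wave}$.*

**Proof.** The input distribution is invariant under the group. An equivariant optimizer therefore has the same expected error on $f$ and on $f\circ U$, and we may apply Theorem 4 to the orbit of $f$.

The orbit of $f_{\rm par}$ consists of $\binom nk$ orthonormal functions. Bessel's inequality gives $\rho=\binom nk^{-1}$.

For a rotation orbit, Schur orthogonality gives $\rho=\max_j\|f_j\|^2/\dim\mathcal H_j$, where $f_j$ is the projection on the space $\mathcal H_j$ of spherical harmonics of degree $j$ (Abbe & Boix-Adserà, 2022). Under rotations of the first two coordinates, $f_{\rm wave}$ contains only frequencies that are odd multiples of $2n$. It is therefore orthogonal to every polynomial of degree below $2n$. For $j\ge2n$ we have $\dim\mathcal H_j\ge\binom{3n-2}{n-2}\ge2^n$, so we may take $\rho=2^{-n}$. ∎

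We turn to the proof of Theorem 4. Fix $\theta$, and define

$$D^{(l)}=m^{(l)}\odot\sigma'\big(W^{(l)}a^{(l-1)}\big),\qquad \Psi=z\otimes D^{(1)}\otimes\cdots\otimes D^{(L)}\in\mathbb R^P,\qquad P=dq^L .$$

By homogeneity, $\Psi$ does not depend on $s$. Since $\sigma(t)=\sigma'(t)t$, we have

$$h_\theta(sz,m)=sH,\qquad H=\langle\Pi(\theta),\Psi\rangle,$$

where $\Pi(\theta)$ lists the products of weights along the $P$ input-output paths. Backpropagation differentiates this expression with $\Psi$ held fixed. The minibatch gradient is therefore $-\Pi'(\theta)^\top S/B$, where

$$S=\sum_{b=1}^BG_b,\qquad G=y\,c\,\Psi,\qquad c=s\,|\ell'(ysH)|\in[0,2].$$

We may thus give the optimizer $S$ itself. The benefit is that $\Psi$ is well conditioned, whatever the weights are.

**Lemma 6.** *For every $\theta$, we have $\|\Psi\|^2\le P$ and $\mathbb E\,\Psi\Psi^\top\succeq v^L\,\mathbb E[zz^\top]\otimes I$.*

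**Proof.** The entries of $D^{(l)}$ lie in $[0,1]$, which gives the first claim. Condition on $z$ and on the masks below layer $l$. This fixes the slopes in layer $l$, and each slope is at least $\alpha$. The entries of $D^{(l)}$ are then independent with variance at least $v$, so the conditional mean of $D^{(l)}D^{(l)\top}$ dominates $vI$. Tensoring with a positive semidefinite matrix preserves this order. Apply this for $l=L,L-1,\dots,1$. ∎

Call a distribution of labeled examples **$\lambda$-active** at $\theta$ if

$$\mathbb E\big[\mathbf 1\{yH\le0\}\,\Psi\Psi^\top\big]\succeq\lambda I .$$

For the next two lemmas, fix $r\ge2$ and $\lambda\in(0,1]$, set

$$B_0=\frac{6\cdot10^4\,P\,r^{3/2}}{\lambda\gamma^2},\qquad \omega^2=\frac{4PB}{B_0},\qquad g\sim N(0,\omega^2I_P),\tag{4}$$

and assume $B\ge B_0$. In particular, $\|G\|^2\le4P\le\omega^2$.

A central limit theorem would approximate $S$ only to inverse-polynomial accuracy, which is too weak for superpolynomially many steps. We show instead that $S$ contains $g$ as a summand, up to an exponentially small error.

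**Lemma 7.** *For a $\lambda$-active distribution, the sum of $B/2$ independent copies of $G$ is within total variation distance $2Be^{-r}$ of $Y+g$, for some random vector $Y$ independent of $g$.*

**Proof.** Condition on $(z,m,y)$ with $yH\le0$. For the hinge loss, $c=s$. For the logistic loss, $c=s/(1+e^{-s|H|})$. In both cases $dc/ds\in[1/2,2]$. By (1), $c$ has density at least $1/(20\gamma)$ on an interval of length $\gamma/2$. Denote its midpoint by $\bar c$, and set

$$\tau_0=\frac{\gamma}{4\sqrt{2r}},\qquad \pi_0=\frac{\tau_0}{20\gamma}.$$

Let $\zeta$ be a standard normal conditioned on $|\zeta|\le\sqrt{2r}$. The variable $\bar c+\tau_0\zeta$ lies in our interval and has density at most $1/\tau_0$. So the conditional law of $c$ is a mixture that contains the law of $\bar c+\tau_0\zeta$ with weight $\pi_0$. Sample $c$ from this mixture, and call the example *marked* when this component is used. Examples with $yH>0$ are never marked.

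Let $M=\sum_{b\text{ marked}}\Psi_b\Psi_b^\top$ and $\mu=B\pi_0\lambda/2$. Then $\mathbb EM\succeq\mu I$. Substituting (4) gives $\tau_0^2\mu/2\ge\omega^2$, and hence $\mu\ge256Pr$. The matrix Chernoff inequality (Tropp, 2012), for independent positive semidefinite $P\times P$ summands of operator norm at most $P$, gives

$$\Pr[\lambda_{\min}(M)<\mu/2]\le Pe^{-\mu/(8P)}\le Be^{-r}.$$

Now replace each $\zeta_b$ by an unconditioned standard normal. This costs at most $Be^{-r}$ in total variation. Conditionally on everything except these normals, the sum is Gaussian with covariance $\tau_0^2M$. When $\lambda_{\min}(M)\ge\mu/2$, it equals in law a Gaussian with the same mean and covariance $\tau_0^2M-\omega^2I$, plus an independent $g$. Let $Y$ be this first summand, and let $Y=0$ when $\lambda_{\min}(M)<\mu/2$. ∎

The vector $g$ is guaranteed to hide only one example. This suffices, because the same $g$ can be used for each example in turn.

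**Lemma 8.** *Let $G,S$ and $G',S'$ come from two $\lambda$-active distributions. Then*

$$\mathrm{TV}(S,S')\le8Be^{-r}+\frac B2\left(\sum_{j\ge1}\frac{\|\mathbb EG^{\otimes j}-\mathbb EG'^{\otimes j}\|^2}{j!\,\omega^{2j}}\right)^{1/2}.$$

**Proof.** Let $\Gamma=\mathrm{TV}(G+g,G'+g)$. Split the batches into independent halves, $S=S_1+S_2$ and $S'=S_1'+S_2'$, and let $Y,Y'$ be given by Lemma 7. Consider the sequence

$$S_1+S_2,\quad Y+g+S_2,\quad Y+g+S_2',\quad S_1+S_2',\quad S_1+g+Y',\quad S_1'+g+Y',\quad S_1'+S_2',$$

with independent summands in each term. Four of the six transitions cost at most $2Be^{-r}$ each, by Lemma 7. In each of the other two we replace $B/2$ examples one at a time. Each replacement costs at most $\Gamma$, since adding an independent vector cannot increase total variation. Thus $\mathrm{TV}(S,S')\le8Be^{-r}+B\Gamma$.

The density of $G+g$ relative to that of $g$ is

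$$R(w)=\mathbb E_G\exp\big(\langle G,w\rangle/\omega^2-\|G\|^2/(2\omega^2)\big),$$

and we define $R'$ likewise. For independent $G$ and $G'$, Gaussian integration gives

$$\mathbb E[R(g)R'(g)]=\mathbb E\,e^{\langle G,G'\rangle/\omega^2}=\sum_{j\ge0}\frac{\langle\mathbb EG^{\otimes j},\mathbb EG'^{\otimes j}\rangle}{j!\,\omega^{2j}} .$$

The same formula applies to $R^2$ and $R'^2$. So the series in the statement equals $\mathbb E(R(g)-R'(g))^2$, which is at least $(2\Gamma)^2$ by Cauchy–Schwarz. ∎

**Proof of Theorem 4.** Take $r=2+\log(1/\rho)$ and $\lambda=v^L/4$. With $C=24\cdot10^4$, condition (3) says that $B\ge B_0$. Fix $\theta$. We compare the labels $f(z)$ with independent uniform labels, using subscripts $f$ and $0$ respectively.

By Lemma 6, uniform labels are $\lambda$-active. For the labels $f(z)$, we have $\mathbf 1\{fH\le0\}\ge(1-f\operatorname{sign}H)/2$. So they are $\lambda$-active whenever

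$$\big\|\mathbb E[f\operatorname{sign}(H)\,\Psi\Psi^\top]\big\|\le v^L/2 .$$

By (2), the left side has mean at most $P\sqrt\rho$ over $f\sim\mathcal F$. The condition therefore fails with probability at most $2P\sqrt\rho/v^L\le B\sqrt\rho$.

Let $G_\pm$ be the value of $G$ when the label is $\pm1$. Then

$$\mathbb EG_f^{\otimes j}-\mathbb EG_0^{\otimes j}=\mathbb E\Big[f(z)\,\frac{G_+^{\otimes j}-G_-^{\otimes j}}2\Big].$$

By (2), the squared norm of this tensor has mean at most $\rho(4P)^j\le\rho\,\omega^{2j}$. The series in Lemma 8 thus has mean at most $(e-1)\rho$. Combining these estimates,

$$\mathbb E_f\,\mathrm{TV}(S_f,S_0)\le B\sqrt\rho+8Be^{-r}+B\sqrt\rho\le10B\sqrt\rho\qquad\text{for every }\theta.\tag{5}$$

Run the optimizer on both kinds of labels with the same random seed, coupling the replies maximally as long as the histories agree. The probability of a disagreement is at most the expected sum of the one-step distances along the run with uniform labels. The law of that run does not depend on $f$. By (5), the runs disagree with probability at most $10TB\sqrt\rho$, on average over $f$.

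Finally, by (2), a predictor whose law does not depend on $f$ has expected error at least $\frac12-\frac12\sqrt\rho$. ∎

**Remark.** With one hidden layer and Gaussian inputs, the theorem also holds for the ordinary ReLU, with $v=p(1-p)/2$. Indeed, $\mathbb E[\mathbf 1\{\langle w,z\rangle>0\}zz^\top]=I/2$ for every $w\ne0$, which replaces the slope bound in Lemma 6. Units with $w=0$ contribute nothing and can be deleted.

### 4.1 Locally-Connected Networks

An LCN is a CNN, pooled or not, in which every position has its own filters. Each first-layer weight then multiplies a single input coordinate. Negating $x_j$ is undone by negating the weights attached to it, and this operation commutes with the updates of SGD and Adam. With independent symmetric initialization, both methods are therefore equivariant under sign changes.

**Corollary 9.** *Under the assumptions of Corollary 5, every sign-equivariant optimizer has expected error at least $\frac12-16\,TB\,2^{-n/2}$ on $f_{\rm cnt}$.*

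**Proof.** We have

$$f_{\rm cnt}(z)=\operatorname{Re}\Big[(1-i)\prod_{j=1}^n\Big(\frac{1+i}2+\frac{1-i}2z_j\Big)\Big],$$

so each Fourier coefficient satisfies $\hat f_{\rm cnt}(I)^2\le2^{1-n}$. For a uniform sign change $U$,

$$\mathbb E_U\big(\mathbb E_z[f_{\rm cnt}(Uz)\varphi(z)]\big)^2=\sum_I\hat f_{\rm cnt}(I)^2\hat\varphi(I)^2 .$$

The orbit is therefore $2^{1-n}$-spread, and we conclude as in Corollary 5. ∎

By Theorem 1(c), a pooled CNN learns $f_{\rm cnt}$ in polynomial time. Untying its two filters, while keeping the optimizer, dropout rate and large batch size, makes the cost exponential.

## 5 Exact Gradients and Statistical Queries

Theorem 4 concerns weak learning under two input distributions. With some label noise, the same lemmas give a simulation that transfers SQ lower bounds in general.

Keep the brightness of the Boolean model, but let $(z,y)$ have an arbitrary unknown distribution with $z\in\{1\}\times\{\pm1\}^n$. Call it **$\nu$-regular** if $\mathbb E\,zz^\top\succeq\nu I$ and each label has conditional probability at least $\nu$ given $z$. A statistical query with tolerance $\tau$ returns the mean of a function of $(z,y)$ with values in $[-1,1]$, up to an adversarial error $\tau$.

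**Theorem 10.** *Let $\delta\in(0,1)$ and $\tau=\delta/(8TB)$. Define $B_0$ by (4), with $\lambda=\nu^2v^L$ and $r=\log(2/\tau)$, and suppose $B\ge B_0^2$. For every optimizer there is an algorithm making at most $2T/\tau^2$ statistical queries of tolerance $\tau$ whose output, on every $\nu$-regular distribution, is within total variation distance $\delta$ of the optimizer's output.*

We do not bound the running time of the simulator, since SQ lower bounds do not depend on it.

**Proof.** By Lemma 6, every $\nu$-regular distribution is $\lambda$-active at every $\theta$. Set $J=\lfloor4\log(1/\tau)/\log B\rfloor$, so that $B^{-(J+1)/4}\le\tau$.

When the optimizer submits $\theta$, query every monomial of degree $1,\dots,J$ in the entries of $G/2$, averaged over $m$ and $s$. These entries lie in $[-1,1]$. Since $P\le\sqrt B$, there are at most $2P^J\le2/\tau^2$ queries. Choose any $\nu$-regular distribution consistent with the answers; the true distribution shows that one exists. Draw a batch from it and return its gradient.

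Let $G'$ correspond to the chosen distribution. The quantity $\|\mathbb EG^{\otimes j}-\mathbb EG'^{\otimes j}\|^2$ is at most $4\tau^2(4P)^j$ for $j\le J$, and at most $4(4P)^j$ for every $j$. Since $\omega^2\ge4P\sqrt B$, the series in Lemma 8 is at most

$$8\tau^2+8B^{-(J+1)/2}\le16\tau^2 .$$

The simulated and true replies are therefore within $8Be^{-r}+2B\tau=6B\tau\le\delta/T$ in total variation. Sum over the $T$ steps. ∎

**Remark.** In Theorems 4 and 10 the optimizer may change the connectivity and weight sharing at every step. So if the order of the bits is unknown, no architecture search based on these gradients efficiently learns $(\log n)$-patterns.

## 6 The Critical Batch Size

For constant $L$, $\alpha$ and $\gamma$, Theorem 4 makes $f_{\rm par}$ hard for permutation-equivariant optimizers once $B\gtrsim n\log^3n\cdot(q/p)^L$. We now show that the factor $(q/p)^L$ is correct at every constant depth.

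**Theorem 11.** *Fix $L$, $\alpha$ and $\gamma$, and consider the Boolean model with the hinge loss. There is $c_0>0$ with the following property. Let $q\ge n$ be a multiple of $3$, let $0\le p\le1/2$, and let $B\le\operatorname{poly}(n)$ satisfy*

$$B\,(2p/q)^L\le c_0/\log n .$$

*Then a permutation-equivariant optimizer, running in time $\operatorname{poly}(n,q)$, identifies any parity in $20n$ steps with probability $1-O(1/n)$.*

When $p=0$, this holds at every polynomial batch size. The idea is to let each layer cancel the typical examples up to dropout noise, while preserving a rare one. The cancellations multiply across layers.

**Proof.** First relabel the bits by a uniformly random permutation, which makes the procedure equivariant. Let $t=\lceil\log_2B\rceil$. At each step draw a uniform $a\in\{\pm1\}^t$, and say that an example *matches* if $(z_1,\dots,z_t)=a$. The linear form

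$$\varphi_1=\sum_{j=1}^ta_jx_j-(t-1)x_0$$

is positive on matching examples and negative on all others.

*The weights.* Divide layer $l$ into three equal groups $K_l,A_l,A_l'$, whose pre-activations are $\varphi_l,\zeta_l,-\zeta_l$ respectively. Start with $\zeta_1=\varphi_1$, and let $\varphi_{l+1}$ be the average output of $K_l$. The average output of $A_l$, plus $\alpha$ times that of $A_l'$, equals $\zeta_l\Delta_l$, where

$$\Delta_l=\operatorname{avg}_{A_l}D^{(l)}-\alpha\operatorname{avg}_{A_l'}D^{(l)}\in[-1,1].$$

With $\varepsilon=\alpha/q$, we can therefore choose weights so that

$$\zeta_{l+1}=\varphi_{l+1}+\varepsilon\zeta_l\Delta_l,\qquad h=\varepsilon\zeta_L\Delta_L .$$

Except with exponentially small probability, every group $K_l$ retains a unit on every example. Then $|\varphi_{l+1}|\ge3\varepsilon|\varphi_l|$, and induction gives $|\zeta_l-\varphi_l|\le\frac23|\varphi_l|$. So every $\zeta_l$ has the sign of $\varphi_1$, and $|h|=O(t/q)<1$. Consequently,

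$$\Delta_l=\begin{cases}\operatorname{avg}_{A_l}m^{(l)}-\alpha^2\operatorname{avg}_{A_l'}m^{(l)}&\text{on a match,}\\[2pt] \alpha\big(\operatorname{avg}_{A_l}m^{(l)}-\operatorname{avg}_{A_l'}m^{(l)}\big)&\text{otherwise.}\end{cases}$$

We use these formulas as the definition of $\Delta_l$ from now on.

Differentiate in the direction that adds a coordinate vector to each row in $A_1$ and subtracts it from each row in $A_1'$. Doing so for every coordinate shows that the gradient determines

$$X=\sum_{b=1}^Be_bz_b,\qquad e_b=y_bs_b\prod_{l=1}^L\Delta_{l,b}.$$

*Signal and noise.* Let $\kappa=((1-p)(1-\alpha^2))^L\ge(3/8)^L$. By Hoeffding's inequality, except with exponentially small probability every match has $y_be_b\ge0.9\kappa$.

On the other examples, the $\Delta_{l,b}$ are independent and centered, with variance at most $2p/q$. They vanish if $p=0$, so suppose $p>0$. The sum

$$Z=\sum_{b\text{ not matching}}\ \prod_{l\ge2}\Delta_{l,b}^2$$

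has independent terms in $[0,1]$ and mean at most $Z_0=c_0q/(2p\log n)$. By the Chernoff bound, $Z\le2Z_0$ except with probability $e^{-\Omega(n/\log n)}$.

Condition on the examples and on the masks above the first layer, with $Z\le2Z_0$. In each coordinate, the non-matching part of $X$ is a sum of independent centered terms, one for each mask entry in $A_1\cup A_1'$ of each such example. Each term is bounded by $3/q$, and the total variance is at most $8pZ/q\le8c_0/\log n$. For small $c_0$, Bernstein's inequality bounds this sum by $0.1\kappa$ except with probability $n^{-3}$. So with probability $1-O(1/n)$, the bound holds in all coordinates and all steps.

*Reading an example.* Accept a step if all the numbers $|X_j|$ exceed $\kappa/2$ and differ from each other by at most $0.2\kappa$. A step with no match is rejected. A step with exactly one match is accepted, and then $\operatorname{sign}X=yz$. Since $z_0=1$, this reveals the labeled example.

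Suppose there are at least two matches, and let $X^\circ$ be the matching part of $X$. Acceptance requires every $|X_j^\circ|$ to be within $0.4\kappa$ of $|X_0^\circ|$. Choose two matching examples. Fix the other examples, all masks and brightnesses, and one of the four candidate pairs of labels for these two.

For $j>t$, their $j$th bits are independent uniform signs. The four choices of these signs produce three values of $X_j^\circ$ that are pairwise at least $1.8\kappa$ apart. Two of the three lie on the same side of zero, so at least one choice violates the requirement. A union bound over the labels shows that the requirement holds with probability at most $4(3/4)^{n-t}$.

Finally, a step has exactly one match with probability $B2^{-t}(1-2^{-t})^{B-1}\ge1/(2e)$. Since $a$ is uniform, so is the matching example. With probability $1-O(1/n)$, the $20n$ steps therefore yield $2n$ independent uniform labeled examples. Gaussian elimination over $\mathbb F_2$ recovers the parity from them, except with probability $2^{-n}$. ∎

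## A Additional Proofs

**Proof of Lemma 2.** *Case (a).* Write $\xi=s\tilde z$, where $\tilde z\in\{\pm1\}^{k+1}$ has first coordinate $1$. For a set $I$ of bits in the window, let $I'$ be whichever of $I$ and $I\cup\{0\}$ has even size, and put $j=|I'|$. Let $\zeta\sim N(0,1)$ and let $\mathrm{He}_j$ be the monic Hermite polynomial. Then

$$\mathbb E_w\Big[\prod_{i\in I'}w_i\cdot\sigma(\langle w,\tilde z\rangle)\Big]=\beta_j\prod_{i\in I}z_i,\qquad \beta_j=(k+1)^{(1-j)/2}\,\mathbb E[\sigma(\zeta)\mathrm{He}_j(\zeta)].$$

The last expectation has absolute value $(1-\alpha)/\sqrt{2\pi}$ for $j=0,2$, and $(j-3)!!$ times this for larger even $j$. Since $(j-3)!!\ge(j/2e)^{j/2}/j$, we get $|\beta_j|\ge2^{-O(k)}$. Each monomial in $w$ has $L^4$ norm $3^{j/4}$.

Expanding the pattern $f$ in its $2^k$ Fourier characters therefore gives $\psi$ with $L^4$ norm $2^{O(k)}/\epsilon$ and $F=sf/\epsilon$. Since $s\ge1$, the loss is at most $\ell(1/\epsilon)\le\epsilon$.

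*A planar identity.* For $\xi\in\mathbb R^2$, even $j$ and any angle $\beta$, integration in polar coordinates gives

$$\mathbb E_w\big[\cos(j(\arg w-\beta))\,\sigma(\langle w,\xi\rangle)\big]=\frac{(-1)^{j/2+1}(1-\alpha)}{\sqrt{2\pi}\,(j^2-1)}\,\|\xi\|\cos(j(\arg\xi-\beta)).\tag{6}$$

*Case (b).* By (6), we can realize $F(\xi)=\epsilon^{-1}\|\xi\|\cos(2n\arg\xi)$ with $|\psi|=O(n^2/\epsilon)$. For an unconditioned Gaussian input, the margin $f_{\rm wave}F$ has the law of $|\zeta|/\epsilon$. Its expected loss is at most $\epsilon\int_0^\infty\ell(t)\,dt\le\epsilon$. Conditioning on $\|x\|\le2\sqrt n$ at most doubles this.

*Case (c).* The vectors $a_\pm=\sigma(W(1,\pm1)^\top)$ are independent, with bounded densities and Gaussian tails. With probability $1-\epsilon$, their norms and $1/|\det(a_+,a_-)|$ are therefore at most $\operatorname{poly}(1/\epsilon)$.

If no convolutional unit is dropped and $t$ bits are positive, then $\xi=s\xi_t$, where

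$$\xi_t=\tfrac tn\,a_++\big(1-\tfrac tn\big)a_- .$$

We have $|\det(\xi_t,\xi_{t'})|=|t-t'|\,|\det(a_+,a_-)|/n$. Hence the norms of the $\xi_t$ and the absolute sines of their pairwise angles are all at least some $\varrho=1/\operatorname{poly}(n,1/\epsilon)$.

Let $N=\lceil2\sqrt n/\varrho\rceil$ and $\Phi(\beta)=\big(\sin(N\beta)/(N\sin\beta)\big)^2$. This Fejér kernel is a convex combination of the functions $\cos(2j\beta)$ with $0\le j<N$, and $\Phi(0)=1$. Writing $f_t$ for the label at count $t$, set

$$F(\xi)=\frac{2\|\xi\|}{\epsilon\varrho}\sum_{t=0}^nf_t\,\Phi(\arg\xi-\arg\xi_t).$$

By (6), this is realized by a polynomially bounded $\psi$. At $\xi=s\xi_t$, the terms with index other than $t$ contribute at most $n/(N\varrho)^2\le1/4$ to the sum. So the margin is at least $1/\epsilon$, and the loss is at most $\epsilon$.

Some convolutional unit is dropped with probability at most $2np$, and in that event $\|\xi\|$ and the loss remain polynomially bounded. This adds at most $\epsilon$ when $p\le1/Q$ and $Q$ is a large enough polynomial. ∎

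**Proof of Lemma 3.** We have $\eta T=q^{-3/4}$ and $|\ell'|\le1$. Induction on $t$ gives

$$\|u_t\|\le\eta TK\sqrt q=Kq^{-1/4},\qquad \|\vartheta_t-\vartheta_0\|\le\eta T\cdot Kq^{-1/4}\cdot K\sqrt q=K^2q^{-1/2}\le1 .$$

It follows that $\mathcal L(u^*,\vartheta_t)\le\mathcal L(u^*,\vartheta_0)+K^4q^{-1/2}$.

The minibatch loss $\widehat{\mathcal L}_t(\cdot,\vartheta_t)$ is convex, with gradients of norm at most $K\sqrt q$. The regret bound for online gradient descent started at zero (Zinkevich, 2003) gives

$$\frac1T\sum_{t<T}\Big(\widehat{\mathcal L}_t(u_t,\vartheta_t)-\widehat{\mathcal L}_t(u^*,\vartheta_t)\Big)\le\frac{\|u^*\|^2}{2\eta T}+\frac{\eta K^2q}2\le K^2q^{-1/4}.$$

Each batch is independent of the iterate at which it is used, so taking expectations replaces $\widehat{\mathcal L}_t$ by $\mathcal L$. Finally, $K^4q^{-1/2}\le K^2q^{-1/4}$ because $q\ge K^8$. ∎
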